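# Sard's Threshold Decides When Conditional Distributions on Manifolds Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for conditional generative models on manifolds assume that the support of the response moves smoothly with the covariate. We remove this assumption. The pair $(X,Y)$ has an $\alpha$-smooth density, bounded below, on an unknown compact $\beta$-smooth manifold without boundary of dimension $d=d_X+d_Y$, where $1\le\alpha\le\beta-1$. The covariate lies on an unknown $d_X$-dimensional manifold. The conditional supports may then appear, merge and vanish. The loss is the 1-Wasserstein error averaged against the covariate density truncated at one. We prove that the conditional distribution can be learned uniformly if and only if $\beta\ge d_Y+1$, the smoothness required by Sard's theorem. Below this threshold even the conditional mean cannot be learned uniformly, and even with a bounded covariate density. Above it, the minimax rate is
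$$n^{-\frac{\alpha}{2\alpha+d_X}}+n^{-\frac{\alpha+1}{2\alpha+d}}+n^{-\frac{\beta-d_Y-1}{d}}$$
up to a factor $n^{o(1)}$, except possibly when $d_X=1$ and $d_Y+2<\beta<d_Y+3$.

## 1 Introduction

A conditional generative model learns from $n$ pairs $(X_i,Y_i)$ to sample the conditional law $\mu^*_{Y|x}$ of $Y$ given $X=x$. Its success in high dimension is usually explained by the manifold hypothesis. Tang, Lin and Yang [15] made this explanation precise for conditional diffusion models. Suppose that $X$ has intrinsic dimension $d_X$, and that $\mu^*_{Y|x}$ lives on a $d_Y$-dimensional manifold $\mathcal M_{Y|x}$ with a density that is $\alpha$-smooth in both variables. If $\mathcal M_{Y|x}$ is smooth enough and moves smoothly enough with $x$, they obtain, up to logarithms, the Wasserstein rate
$$r_n=n^{-\frac{\alpha}{2\alpha+d_X}}+n^{-\frac{\alpha+1}{2\alpha+d}},\qquad d=d_X+d_Y. \tag{1}$$
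Tang and Yang [17] proved matching lower bounds.

The smooth motion of $\mathcal M_{Y|x}$ is not part of the manifold hypothesis. When it is differentiable, it says that the projection $(x,y)\mapsto x$ has no critical point on the joint support $\mathcal M$. For compact $\mathcal M$ and a connected covariate manifold, all the fibres $\mathcal M_{Y|x}$ are then diffeomorphic, by Ehresmann's theorem.

Consider instead inpainting, where an image lies on a compact manifold without boundary and $X$ consists of $d_X$ of its pixels. Here the assumption always fails, because a point at which the first pixel is brightest is critical. More generally, the plausible completions can split and merge as the visible pixels change.

We ask whether the manifold hypothesis on the joint law is enough for conditional generation, and at what cost. Under Assumptions A and B below, and for the loss (2), the answers are as follows.

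- Uniformly consistent estimation is possible if and only if the smoothness of $\mathcal M$ satisfies $\beta\ge d_Y+1$. The joint law, in contrast, can be learned at a polynomial rate as soon as $\beta\ge2$.
- Above the threshold, critical points add one term, $n^{-(\beta-d_Y-1)/d}$, to the rate (1). The exponents of our upper and lower bounds match for every integer $\beta$, and for every real $\beta$ when $d_X\ge2$.
- Above the threshold, conditioning the uniform law on a cube on the exact value of a $C^\beta$ map is Hölder stable on average under perturbations of the map. The sharp exponent is $1-(d_Y+1)/\beta$, up to an arbitrarily small loss, however degenerate the critical points are.

**Other related works.** Minimax results for conditional distributions impose regularity on $x\mapsto\mu^*_{Y|x}$, through densities [9, 12], Wasserstein continuity [13], or smoothly moving supports [15, 17]. The analysis in [10] assumes explicitly that the projection is a submersion. Unconditional estimation on manifolds is treated in [1, 7, 16]. Disintegration is discontinuous in general [2]. Stability is known for posteriors that have a likelihood [14], and for laws of polynomials in Gaussian variables [6]. Our lower bound adapts the idea of Whitney's function that is not constant on a connected set of critical points [19]. Our upper bound builds on Yomdin's quantitative Sard theory [20, 21] and the cellular Yomdin–Gromov lemma of Binyamini and Novikov [4, 5].

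## 2 Distribution Regression under the Joint Manifold Hypothesis

In this section we describe the model, the loss, and the unnormalized conditional measures used in the analysis.

### 2.1 The model

A function is $C^\beta$ if its derivatives up to order $\lceil\beta\rceil-1$ are bounded and the highest ones are Hölder of order $\beta-\lceil\beta\rceil+1\in(0,1]$. For integer $\beta$ this is the class usually written $C^{\beta-1,1}$.

**Definition** (smooth manifold): A closed set $\mathcal N$ is a *$(\beta,L)$-manifold* of dimension $j$ if every $z\in\mathcal N$ has a $j$-dimensional tangent space $T_z$ and a map $\Psi_z:\{v\in T_z:|v|<1/L\}\to T_z^\perp$ with the following properties. First, $\Psi_z(0)=0$, $D\Psi_z(0)=0$ and $\|\Psi_z\|_{C^\beta}\le L$. Second, the graph $\{z+v+\Psi_z(v)\}$ lies in $\mathcal N$ and contains $\mathcal N\cap B(z,1/L)$.

Let $X\in\mathbb R^{D_X}$ and $Y\in\mathbb R^{D_Y}$. Throughout,
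$$1\le d_X\le D_X,\qquad 1\le d_Y<D_Y,\qquad 1\le\alpha\le\beta-1,\qquad \theta:=\beta-d_Y-1 .$$

**Assumption A** (joint manifold): The law $\mu^*$ of $(X,Y)$ has a density $f\ge1/L$ with respect to the volume measure of a $d$-dimensional $(\beta,L)$-manifold $\mathcal M\subset B(0,L)$. In each of the graph charts above, $f$ has $C^\alpha$ norm at most $L$.

**Assumption B** (intrinsic dimension of $X$): The projection of $\mathcal M$ to $\mathbb R^{D_X}$ is contained in a $d_X$-dimensional $(2,L)$-manifold $\mathcal M_X$.

Both manifolds are unknown, and Assumption B is vacuous when $d_X=D_X$. Nothing is assumed about the fibres. We write $\mathcal P$ for this class of laws.

### 2.2 The loss

Let $p$ be the density of the absolutely continuous part of $\mu^*_X$ with respect to the volume measure $\mathrm dx$ of $\mathcal M_X$. Define
$$\mathcal L(\widehat\mu,\mu^*)=\int_{\mathcal M_X}W_1(\widehat\mu_{Y|x},\mu^*_{Y|x})\,(p(x)\wedge1)\,\mathrm dx,\qquad \mathcal R_n=\inf_{\widehat\mu}\sup_{\mu^*\in\mathcal P}\mathbb E\,\mathcal L(\widehat\mu,\mu^*). \tag{2}$$

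This covers the two usual settings. On a region where $p$ is bounded below, (2) is equivalent to the error integrated against volume. If $\mu_X^*$ has a bounded density, (2) is equivalent to the loss $\mathbb E_{x\sim\mu_X^*}W_1(\widehat\mu_{Y|x},\mu^*_{Y|x})$ of [15]. We write $\mathcal R_n^{\rm bd}$ for the minimax risk under this last loss, over the laws in $\mathcal P$ for which $\mu^*_X$ has a density bounded by $L$.

Some truncation or bound is needed. Without one, the minimax risk stays away from zero for every $\beta$ (Appendix E.2).

### 2.3 Slices of a map

Let $I=(0,1)$ and let $g:I^d\to\mathbb R^{d_X}$ be Borel. The *slices* of $g$ are the finite measures $\lambda^g_x$ on $g^{-1}(x)$, defined for almost every $x$, such that for each bounded Borel $\varphi$ the function $x\mapsto\lambda_x^g(\varphi)$ is the density of the absolutely continuous part of $g_\#(\varphi\,\mathrm du)$. Normalizing $\lambda^g_x$ gives the conditional law of a uniform variable $U$ given $g(U)=x$.

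Write $|\sigma|$ for total mass, and let $\|\sigma\|_{\rm BL}$ be the supremum of $\sigma(\varphi)$ over 1-Lipschitz $\varphi$ with $|\varphi|\le1$. We compare nonnegative measures by the relative discrepancy
$$\mathsf d(\sigma,\sigma')=\frac{\|\sigma-\sigma'\|_{\rm BL}}{1+|\sigma|+|\sigma'|}\le1 .$$

## 3 Main Theoretical Results

We assume that $n$ is large, and that $L$ exceeds a constant depending on $\alpha$, $\beta$ and the dimensions. Constants, including those hidden in $\lesssim$, may depend on $\alpha,\beta,L$, all the dimensions, and an arbitrary number $\iota>0$.

### 3.1 The learnability threshold

**Theorem 1** (Sard's threshold). *Consider the model of Assumptions A and B with $1\le\alpha\le\beta-1$.*

1. *If $\beta\ge d_Y+1$, then $\mathcal R_n\to0$ and $\mathcal R_n^{\rm bd}\to0$.*
2. *If $\beta<d_Y+1$, then $\mathcal R_n\gtrsim1$ and $\mathcal R_n^{\rm bd}\gtrsim1$. This remains true if $W_1$ is replaced by the absolute error in estimating $\mathbb E[Y_1\mid X=x]$.*
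3. *If $\beta=d_Y+1$, then $\mathcal R_n\gtrsim(\log n)^{-\beta}$.*

**Remark 1.** The critical values of every $C^\beta$ map from $\mathbb R^d$ to $\mathbb R^{d_X}$ form a null set exactly when $\beta\ge d-d_X+1=d_Y+1$ [3, 19]. So conditional distributions are uniformly learnable exactly when Sard's theorem holds.

**Remark 2.** On the same manifolds, the joint law can be estimated in $W_1$ at the rate $n^{-(\alpha+1)/(2\alpha+d)}$, up to logarithms [7, 16]. For $d_Y\ge2$, bounded curvature therefore suffices for unconditional generation but not for conditional generation. The obstruction applies to every method, including conditional diffusion models of any architecture.

### 3.2 The minimax rate above the threshold

**Theorem 2** (Distribution regression with singular fibres). *Consider the model of Assumptions A and B with $1\le\alpha\le\beta-1$ and $\beta>d_Y+1$, and let $r_n$ be as in (1). Then*
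$$\mathcal R_n\gtrsim r_n+n^{-\frac{\beta-d_Y-1}{d}} .$$
*If $d_X\ge2$ or $\beta\notin(d_Y+2,d_Y+3)$, then for every $\iota>0$,*
$$\mathcal R_n\lesssim r_n\log^2n+n^{-\frac{\beta-d_Y-1}{d}+\iota}.$$

**Remark 3.** Outside the excluded range, there is a second transition at
$$\beta^*=d_Y+1+d\min\Big\{\frac{\alpha}{2\alpha+d_X},\frac{\alpha+1}{2\alpha+d}\Big\}<d_Y+1+\frac d2 .$$
For $\beta>\beta^*$, the rate of [15] is minimax up to logarithms with no assumption on the fibres. For $\beta<\beta^*$, no estimator attains it.

The new term has a simple reading. At the sample spacing $h=n^{-1/d}$, the manifold is known to accuracy $h^\beta$, and conditioning costs $d_Y+1$ powers of $h$.

**Remark 4.** In the excluded range, our proof gives the upper bound with the extra term $n^{-(\alpha+d_Y\theta/(d_Y+\theta))/(2\alpha+d)}\log^2n$. The upper bounds also apply to $\mathcal R_n^{\rm bd}$, but we do not show that the new term is necessary there. Our model does not contain that of [15], which allows different smoothness in $x$ and $y$ and rough covariate sets.

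**Remark 5.** Our estimator can be sampled by a conditional backward diffusion. Use the score of $\widehat\mu_{Y|x}$ under the Ornstein–Uhlenbeck flow, with horizon $C\log n$ and early stopping at $n^{-2}$, and project the output onto $B(0,L)$. This changes the $W_1$ error by $O(1/n)$. The estimator is not obtained by neural score matching, and we make no claim of computational efficiency.

### 3.3 Proof highlights

In a chart of $\mathcal M$, the covariate is a $C^\beta$ function $g$ of a latent variable whose density $f$ is $C^\alpha$. The conditional law is proportional to $f\lambda_x^g$. The data determine $g$ to accuracy about $n^{-\beta/d}$, so the first task is to control the effect of this error on the slices.

**Theorem 3** (Stability of conditioning). *Let $g,\widetilde g:(-1,2)^d\to\mathbb R^{d_X}$ have $C^\beta$ norm at most $L$, with $|g-\widetilde g|\le\varepsilon\le1$ on $I^d$. If $\beta>d_Y+1$, then for every $\iota>0$ their slices in $I^d$ satisfy*
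$$\int\mathsf d(\lambda_x^g,\lambda_x^{\widetilde g})\,\mathrm dx\lesssim\varepsilon^{1-\frac{d_Y+1}{\beta}-\iota},$$
*and no exponent larger than $1-(d_Y+1)/\beta$ is possible. If $\beta=d_Y+1$, the integral tends to zero with $\varepsilon$, uniformly in $g$ and $\widetilde g$.*

The implicit function theorem alone loses powers of the Jacobian near critical points. Instead, on each small cube we compare both maps with one polynomial and straighten its fibres by Yomdin–Gromov charts. A chart whose covariate image has volume $\Delta$ suffers a relative error of about $1/\Delta$ times the perturbation. The factor $\Delta$ cancels when we integrate over $x$.

The second task is to estimate $f$ along fibres that may be very concentrated. For a finite measure $\sigma$ on $I^d$, put
$$K_n(\sigma)=\inf_{\psi\in L^2(I^d)}\Big\{\sup_f\Big|\sigma(f)-\int\psi f\Big|+\frac{\|\psi\|_2}{\sqrt n}\Big\},$$
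where $f$ ranges over functions that vanish outside $I^d$ and have $\|f\|_{C^\alpha(\mathbb R^d)}\le1$. This is the bias–variance trade-off for linear estimators of $\sigma(f)$, in the spirit of [8]. Let $\mathcal D$ be the family of dyadic subcubes $R$ of $I^d$ with side $\ell(R)\ge1/n$.

**Lemma 1** (Estimation along singular fibres). *Let $\|g\|_{C^\beta}\le L$ with $\theta\ge0$, and set $\kappa=\min\{\frac{\alpha}{2\alpha+d_X},\frac1{d_Y},\frac{\theta}{d_Y+\theta}\}$. Then*
$$\int\frac{\sum_{R\in\mathcal D}\ell(R)\,K_n(\lambda_x^g|_R)}{1+|\lambda^g_x|}\,\mathrm dx\lesssim n^{-\frac{\alpha+d_Y\kappa}{2\alpha+d}}\log^2n .$$

For the lower bound, we build a manifold with about $n$ nearly critical patches whose covariate ranges are disjoint. Most patches contain no observation, yet each carries a fixed share of the conditional law over much of its range. The total volume of these ranges is limited by Sard's theorem, and this produces the threshold.

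## 4 Conclusion

In our model, the manifold hypothesis on the joint law supports conditional generation exactly when the manifold is smooth enough for Sard's theorem. Outside one range of non-integer smoothness, singular fibres then cost one explicit term, which is negligible for sufficiently smooth manifolds. It remains open whether neural score matching attains this rate, and what the exact rate is at $\beta=d_Y+1$ and in the excluded range.

## Appendix A: Preliminaries

In the appendices $k=d_X$, $m=d_Y$, and $J_g=\det(Dg\,Dg^\top)^{1/2}$. For a set, $|\cdot|$ denotes Lebesgue measure.

If $\mathsf d(\sigma,\sigma')\le1/2$, then $1+|\sigma|$ and $1+|\sigma'|$ agree within a factor 3. Hence $\mathsf d$ satisfies the triangle inequality up to a constant. Also $\mathsf d(\sum\sigma_i,\sum\sigma_i')\le\sum\mathsf d(\sigma_i,\sigma_i')$. Finally, $\mathsf d$ does not increase when both measures are multiplied by a number in $[0,1]$ or pushed forward by a 1-Lipschitz map.

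Call a semialgebraic set or map *tame* if the number and degrees of its defining polynomials are bounded by constants. Boolean operations, images, preimages, boundaries and the choice of a section preserve tameness. We use three known facts, whose constants do not depend on the coefficients of the polynomials.

**(F1)** [4, 5] Fix $r$. A tame subset of a fixed bounded box in $\mathbb R^j$ is the union of the images of $O(1)$ tame maps $\Phi$. The domain of each is a product of $j$ factors, each equal to $I$ or to a point. The derivatives of $\Phi$ up to order $r$ are continuous and $O(1)$. The component $\Phi_i$ depends only on the first $i$ variables and is strictly increasing in the $i$th.

**(F2)** [21, Ch. 5] A tame subset of a fixed bounded box, of dimension at most $j$, has Hausdorff measure $\mathcal H^j=O(1)$. If its codimension is positive, its $t$-neighbourhood has volume $O(t)$ for $t\lesssim1$.

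**(F3)** [11] A tame set can be partitioned into $O(1)$ pieces such that any two points $z,z'$ of a piece are joined within it by a path of length at most $M|z-z'|$, where $M=O(1)$.

## Appendix B: Proof of Theorem 3

**Lemma 2.** *Let $P:I^d\to\mathbb R^k$ be a polynomial map of bounded degree with $|P|\lesssim1$ and $J_P\not\equiv0$. Let $g=P+e$, where $e$ is continuously differentiable and $|e|,\|De\|\le\epsilon\le1/2$. Then $\int\mathsf d(\lambda^g_x,\lambda^P_x)\,\mathrm dx\lesssim\epsilon^{1-\iota}$.*

*Proof.* **Step 1: charts.** Apply (F1) to the graph $\{(P(u),u):u\in I^d\}$, and write $\Phi=(\chi,\phi)$. Then $P\circ\phi=\chi$ and $\phi$ is injective.

The image of $\phi$ is null if its domain has dimension less than $d$. It is also null if one of the first $k$ factors is a point: then $\chi$ has null image, while $J_P\ne0$ almost everywhere. Discard these charts. The remaining ones satisfy
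$$P(\phi(\xi,\zeta))=\chi(\xi),\qquad(\xi,\zeta)\in I^k\times I^m,$$
with $\chi$ injective. Removing earlier images from later ones gives a tame set $E\subset I^d$ for each chart, such that the sets $\phi(E)$ partition $I^d$ up to a null set.

Cut each chart into cubes of side $\asymp\epsilon^{1/(r-1)}$ and rescale each to $I^d$. There are now $O(\epsilon^{-d/(r-1)})$ charts. By Taylor's theorem, each has polynomials $T_*,T_\gamma$ of bounded degree and number such that
$$\det D\chi(\xi)=T_*(\xi)+O(\epsilon),\qquad\det D\phi(\xi,\zeta)=\sum_\gamma T_\gamma(\xi)\zeta^\gamma+O(\epsilon).$$
Let $\sigma_x^g,\sigma_x^P$ be the restrictions of the slices to $\phi(E)$. Since $r$ is arbitrary, it suffices to prove for each chart that
$$\int\mathcal E(x)\,\mathrm dx\lesssim\epsilon\log\frac1\epsilon,\qquad\text{where }\ \mathcal E(x)=\frac{\|\sigma_x^g-\sigma_x^P\|_{\rm BL}}{1+|\lambda^g_x|+|\lambda^P_x|}\le1. \tag{3}$$

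**Step 2: logarithmic derivatives.** Let $\Lambda(\xi)=1+\sum|\partial_iT'(\xi)/T'(\xi)|$. The sum runs over $i\le k$ and over all partial derivatives $T'\not\equiv0$, of every order including zero, of $T_*$ and the $T_\gamma$.

On a line parallel to the $i$th axis, $|\partial_iT'/T'|\le\sum_z|\xi_i-z|^{-1}$, with $z$ running over the complex roots. Hence $|\{\xi\in I^k:\Lambda>t\}|\lesssim1/t$.

For $T\in\{T_*,T_\gamma\}$, telescoping gives $|\partial^jT|\le\Lambda^{|j|}|T|$ almost everywhere, for every multi-index $j$. Therefore
$$|T(\xi')-T(\xi)|\lesssim|\xi'-\xi|\,\Lambda(\xi)\,|T(\xi)|\qquad\text{whenever }|\xi'-\xi|\Lambda(\xi)\le1. \tag{4}$$

**Step 3: matching the fibres.** We have $\mathcal E(x)=0$ unless $x$ is within $\epsilon$ of $\chi(I^k)$. This set is open, by invariance of domain. Its boundary lies in the Lipschitz image $\chi(\partial I^k)$, whose $\epsilon$-neighbourhood has volume $O(\epsilon)$. So it remains to consider points $x=\chi(\xi)$ with $\overline B(x,\epsilon)\subset\chi(I^k)$. Put
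$$\Delta=|\det D\chi(\xi)|,\qquad q=|\det D\phi|,\qquad\Theta=\sum_\gamma|T_\gamma(\xi)|,\qquad\varrho=\frac{\epsilon\Lambda(\xi)}{\Delta}.$$
Suppose $\varrho\le c_0$, a small constant. Note that $\epsilon/\Delta\le\varrho$.

On the ball of radius $C_1\epsilon/\Delta$ about $\xi$, (4) gives $|\det D\chi|=\Delta(1+O(C_1\varrho))\ge\Delta/2$. Thus $\|D\chi^{-1}\|\le C/\Delta$ there, with $C$ independent of $C_1$. Take $C_1>C$, and then $c_0$ small. Lifting the segments that start at $x$ shows that $\chi^{-1}$ maps $\overline B(x,\epsilon)$ into this ball and is $(C/\Delta)$-Lipschitz on $\overline B(x,\epsilon)$.

For each $\zeta$, the map $x'\mapsto x-e(\phi(\chi^{-1}(x'),\zeta))$ is therefore a contraction of $\overline B(x,\epsilon)$. Every solution $\xi'$ of $g(\phi(\xi',\zeta))=x$ has $\chi(\xi')$ in this ball. So there is exactly one solution $\xi'=\xi'(\zeta)$, and $|\xi'-\xi|\le C\epsilon/\Delta$. The absolute Jacobian of $g\circ\phi(\cdot,\zeta)$ at $\xi'$ is
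$$\Delta'=|\det D\chi(\xi')|+O(\epsilon)=\Delta(1+O(\varrho)).$$
The area formula now gives, for almost every such $x$,
$$\sigma^P_x(\varphi)=\int\frac{(1_E\cdot\varphi\circ\phi\cdot q)(\xi,\zeta)}{\Delta}\,\mathrm d\zeta,\qquad\sigma^g_x(\varphi)=\int\frac{(1_E\cdot\varphi\circ\phi\cdot q)(\xi',\zeta)}{\Delta'}\,\mathrm d\zeta .$$

We compare the factors at the two points.

- By (4), $q=O(\Theta+\epsilon)$ at both, and the two values differ by $O(\varrho\Theta+\epsilon)$.
- For 1-Lipschitz $\varphi$, the values of $\varphi\circ\phi$ differ by $O(\varrho)$.
- The indicators agree unless $\operatorname{dist}((\xi,\zeta),\partial E)\le C\epsilon/\Delta$. Let $\mathfrak b(\xi)$ be the measure of this set of $\zeta$.

Equivalence of norms on polynomials gives $|\lambda_x^P|\ge\int q\,\mathrm d\zeta/\Delta\ge(c\Theta-C\epsilon)/\Delta$. Hence $(\Theta+\epsilon)/\Delta\lesssim1+|\lambda^P_x|$, and so $\mathcal E(x)\lesssim\varrho+\mathfrak b(\xi)$.

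**Step 4: integration.** When $\varrho>c_0$ we use $\mathcal E\le1$. Since $\mathrm dx=\Delta\,\mathrm d\xi$ and $\Delta\lesssim1$,
$$\int\mathcal E\,\mathrm dx\lesssim\epsilon+\int_{I^k}\big(1\wedge\epsilon\Lambda\big)\,\mathrm d\xi+\int_{I^d}\Big(1\wedge\frac{\epsilon}{\operatorname{dist}(\cdot,\partial E)}\Big).$$
Both $\Lambda$ and $1/\operatorname{dist}(\cdot,\partial E)$ exceed $t$ on sets of measure $O(1/t)$, by Step 2 and (F2). This proves (3). ∎

**The case $\theta>0$.** We may assume that $\varepsilon$ is small. Divide $I^d$ into cubes $u_0+hI^d$ with $h\asymp\varepsilon^{1/\beta}$. On each, the Taylor polynomials of $g$ and $\widetilde g$ differ by $O(h^\beta)$. By equivalence of norms on polynomials, the rescaled maps
$$\frac{g(u_0+h\,\cdot)-g(u_0)}{h}\qquad\text{and}\qquad\frac{\widetilde g(u_0+h\,\cdot)-g(u_0)}{h}$$
are within $O(h^{\beta-1})$ of one bounded polynomial $P$, together with their first derivatives. Adding an arbitrarily small linear map to $P$ ensures $J_P\not\equiv0$.

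Apply Lemma 2 to both maps. Undoing the rescaling multiplies the slices by $h^m$, contracts their domain, and multiplies $\mathrm dx$ by $h^k$. Summing over the cubes,
$$\int\mathsf d(\lambda^g_x,\lambda^{\widetilde g}_x)\,\mathrm dx\lesssim h^{-d}\,h^k\,h^{(\beta-1)(1-\iota)}\lesssim\varepsilon^{\theta/\beta-\iota}.$$
Sharpness is proved in Appendix E.2.

**The case $\theta=0$.** By the Arzelà–Ascoli theorem, it suffices to show that $\int\mathsf d(\lambda_x^{g_j},\lambda_x^g)\,\mathrm dx\to0$ whenever $g_j$ and $g$ lie in the $C^\beta$ ball and $g_j\to g$ locally uniformly with first derivatives.

Bates' theorem [3] states that the critical values of a $C^{m,1}$ map from $\mathbb R^{k+m}$ to $\mathbb R^k$ form a null set. Together with the coarea formula, it shows that for almost every $x$:

- $x$ is a regular value of $g$ and of every $g_j$;
- each slice equals $J^{-1}\mathcal H^m$ on the level set in $I^d$;
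- $\mathcal H^m(g^{-1}(x)\cap\partial I^d)=0$.

For such $x$, the implicit function theorem gives $\lambda^{g_j}_x\to\lambda^g_x$ weakly. Dominated convergence finishes the proof. ∎

## Appendix C: Proof of Lemma 1

Write $\lambda_x=\lambda_x^g$. For $0<\eta\lesssim1$, let $H_\eta=c\eta^{1/(\beta-1)}\le1$, where $c$ is small. Part (a) of the next lemma is a local form of Yomdin's theorem [20].

**Lemma 3.** *Let $R\subset I^d$ be a cube of side $\delta\le H_\eta$. Then*

*(a) $|g(R\cap\{J_g\le2\eta\})|\lesssim\eta\delta^k$;*

*(b) $\lambda_x(R\cap\{J_g>\eta\})\lesssim\delta^m/\eta$ for almost every $x$.*

*Proof.* The rescaling of Appendix B preserves $J_g$. So we may assume that $R=I^d$ and $g=P+e$, with $|e|,\|De\|\le c'\eta$ and $c'$ as small as we wish.

(a) The set in question lies in $A=\{J_P\le3\eta\}$. Choose a tame $\Sigma\subset A$ that $P$ maps bijectively onto $P(A)$. Then $\dim\Sigma\le k$, and the area formula and (F2) give $|P(A)|\le3\eta\,\mathcal H^k(\Sigma)\lesssim\eta$. The set $g(A)$ lies within $\eta$ of $P(A)$. By (F2) applied to $\partial P(A)$, this enlargement adds $O(\eta)$.

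(b) By the Cauchy–Binet formula, at each point of $\{J_g>\eta\}$ some $k\times k$ minor of $DP$ exceeds $c_1\eta$ in modulus. Fix such a minor, write $u=(v,w)$ accordingly, and fix $w$. On $A=\{v:|\det\partial_vP|>c_1\eta\}$ we have $\|(\partial_vP)^{-1}\|\le C_1/\eta$.

Apply (F3) to $\{(sv,P(v,w)):v\in A\}$ with $s=\eta/(2C_1M)$. For two points in one piece, integration along the connecting path gives
$$\eta|v-v'|\le C_1M\big(s|v-v'|+|P(v,w)-P(v',w)|\big).$$
Thus $|P(v,w)-P(v',w)|\ge s|v-v'|$. For small $c'$, the map $g(\cdot,w)$ is therefore injective on each piece, with Jacobian at least $c_1\eta/2$. The image of Lebesgue measure on $A$ then has density $O(1/\eta)$. Integrate over $w$ and sum over the minors. ∎

**A bound for $K_n$.** Set $b_0=n^{-1/(2\alpha+d)}$. Take for $\psi$ the convolution of $\sigma$ with a bounded, compactly supported kernel of order $\lceil\alpha\rceil$ and bandwidth $b$. Since $\|\psi\|_2^2\le\|\psi\|_1\|\psi\|_\infty$,
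$$K_n(\sigma)\lesssim b^\alpha|\sigma|+\Big(\frac{|\sigma|\sup_Q\sigma(Q)}{nb^d}\Big)^{1/2},$$
where $Q$ ranges over cubes of side $b$. The choice $b=b_0$ always gives $K_n(\sigma)\lesssim b_0^\alpha|\sigma|$. This proves Lemma 1 when $\theta=0$, so let $\theta>0$.

Suppose that $\sigma(Q)\le Bb^m$ for all cubes of side $b\le b_0$. Put $t=Bb_0^m/|\sigma|$ and take $b=b_0(1\wedge t)^{1/(2\alpha+k)}$. We obtain
$$K_n(\sigma)\lesssim b_0^\alpha|\sigma|(1\wedge t)^{\frac{\alpha}{2\alpha+k}}\le b_0^{\alpha+m\kappa}|\sigma|^{1-\kappa}B^\kappa. \tag{5}$$

**Summation.** Define $\eta_0$ by $H_{\eta_0}=b_0$. Split $I^d$ into $A_*=\{J_g\le\eta_0\}$ and the $O(\log n)$ sets $A_\eta=\{\eta<J_g\le2\eta\}$ with $\eta=2^i\eta_0$, $i\ge0$. The functional $K_n$ is subadditive. It therefore suffices to show that each set and each of the $O(\log n)$ side lengths $\delta$ contribute $O(b_0^{\alpha+m\kappa})$.

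Summing Lemma 3(a) over cubes of side comparable to $H_\eta$, respectively $\delta\wedge H_\eta$, gives
$$|g(\{J_g\le2\eta\})|\lesssim H_\eta^\theta,\qquad\sum_{\ell(R)=\delta}|g(R\cap A_\eta)|\lesssim\eta\,(\delta\wedge H_\eta)^{-m}.$$
The set $A_*$ contributes at most $Cb_0^\alpha|g(A_*)|\lesssim b_0^{\alpha+\theta}$, and $\theta\ge m\kappa$.

On $A_\eta$, Lemma 3(b) for dyadic cubes allows us to use (5) with $B=C/\eta$. The slice restricted to $R\cap A_\eta$ vanishes unless $x\in g(R\cap A_\eta)$. Hölder's inequality in $(R,x)$ then gives
$$\begin{aligned}\delta\sum_{\ell(R)=\delta}\int\frac{\lambda_x(R\cap A_\eta)^{1-\kappa}\,\eta^{-\kappa}}{1+|\lambda_x|}\,\mathrm dx&\le\delta\,|g(A_\eta)|^{1-\kappa}\Big(\frac1\eta\sum_{\ell(R)=\delta}|g(R\cap A_\eta)|\Big)^\kappa\\&\lesssim\delta^{1-m\kappa}+H_\eta^{\theta(1-\kappa)-m\kappa}.\end{aligned}$$
Both exponents are nonnegative, by the choice of $\kappa$. ∎

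## Appendix D: The Estimator and the Upper Bounds

We split the sample in half. All choices below are made measurably.

**Step 1: the manifolds.** Let $h=(C\log n/n)^{1/d}$. A union bound over a net shows that, with probability at least $1-1/n$, the first half of the sample is $h$-dense in $\mathcal M$. The loss of our estimator is bounded, so we may work on this event.

Choose any pair $(\widehat{\mathcal M},\widehat{\mathcal M}_X)$ that satisfies the geometric conditions of Assumptions A and B and for which these points form an $h$-dense subset of $\widehat{\mathcal M}$. The true pair is a candidate. If there is no candidate, output the point mass at zero.

The manifolds $\mathcal M$ and $\widehat{\mathcal M}$ are within Hausdorff distance $h$. Comparing them at distance $\sqrt h$ from a sample point shows that their tangent spaces there differ by $O(\sqrt h)$. Near that point, both are thus graphs over the tangent space of $\widehat{\mathcal M}$, with bounded $C^\beta$ norms on a ball of constant radius.

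Fix a small constant $r$ and a maximal $r$-separated subset $\{z_a=(x_a,y_a)\}$ of the sample points. It has $O(1)$ elements. Identify $I^d$ with a centred cube of side $8r$ in $T_{z_a}\widehat{\mathcal M}$. Let $G_a$ and $\widehat G_a$ be the two graph parametrizations, defined on $(-1,2)^d$, and let $\Pi_a$ be their common affine left inverse, which is known.

The difference $G_a-\widehat G_a$ vanishes on an $O(h)$-dense set. Its Taylor polynomial at $u\in I^d$ is therefore $O(h^\beta)$ on such a subset of $B(u,C'h)$. For large $C'$, the supremum of a polynomial of bounded degree on the ball is at most twice its supremum on that subset. Hence, as in [1, 7],
$$\sup_{I^d}|G_a-\widehat G_a|\lesssim h^\beta. \tag{6}$$

Take smooth $\rho_a\ge0$ with bounded derivatives, supported in $B(z_a,3r)$, whose sum is one on $\bigcup_aB(z_a,2r)\supset\mathcal M$. Then
$$\rho_a\mu^*=(G_a)_\#(f_a\,\mathrm du),\qquad\mu^*\ge c\,(G_a)_\#(\mathrm du|_{I^d}). \tag{7}$$
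Since $\alpha\le\beta-1$, each $f_a$ lies in a fixed $C^\alpha$ ball $\mathcal F$ of nonnegative functions vanishing outside $I^d$.

For a set $S$ of $k$ covariate coordinates, let $\lambda_t^{a,S}$ and $\widehat\lambda_t^{a,S}$, for $t\in\mathbb R^k$, be the slices of the $S$-components of $G_a$ and $\widehat G_a$.

**Step 2: the densities.** For $\psi\in L^2(I^d)$, the average of $\rho_a(z)\psi(\Pi_az)$ over the second half of the sample has mean $\int\psi f_a$ and variance $O(\|\psi\|_2^2/n)$. Let $\widehat m^{a,S}_{R,t}$ be this average for a $\psi$ that attains $K_n(\widehat\lambda_t^{a,S}|_R)$ within $n^{-d-1}$, with $\psi=0$ for the zero measure. Let $\widehat f_a$ minimize over $f\in\mathcal F$, within $1/n$, the criterion
$$\sum_S\int\frac{\sum_{R\in\mathcal D}\ell(R)\,\big|\widehat\lambda_t^{a,S}(f1_R)-\widehat m^{a,S}_{R,t}\big|}{1+|\widehat\lambda^{a,S}_t|}\,\mathrm dt .$$

Lemma 1 bounds the expected value of the criterion at $f_a$, and hence at $\widehat f_a$. Telescoping a Lipschitz function over dyadic cubes gives, for any signed measure $\sigma$,
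$$\|\sigma\|_{\rm BL}\lesssim\sum_{R\in\mathcal D}\ell(R)|\sigma(R)|+\|\sigma\|_{\rm TV}/n .$$
By the triangle inequality,
$$\mathbb E\int\frac{\|(\widehat f_a-f_a)\widehat\lambda_t^{a,S}\|_{\rm BL}}{1+|\widehat\lambda_t^{a,S}|}\,\mathrm dt\lesssim n^{-\frac{\alpha+m\kappa}{2\alpha+d}}\log^2n. \tag{8}$$

**Step 3: the conditional law.** Given $x$, let $\widehat x$ be a nearest point of $\widehat{\mathcal M}_X$. Choose $S=S(x)$ to maximize the Jacobian of the coordinate projection $x'\mapsto x'_S$ on $T_{\widehat x}\widehat{\mathcal M}_X$. By the Cauchy–Binet formula, the singular values of this projection are at least $c_*=\binom{D_X}{k}^{-1/2}$. Put
$$\widehat\nu_x=\sum_{a:\,|x_a-x|\le3r}(\widehat G_a^Y)_\#\big(\widehat f_a\,\widehat\lambda^{a,S}_{x_S}\big),$$
where the superscript $Y$ selects the response coordinates. The estimator $\widehat\mu_{Y|x}$ is $\widehat\nu_x$ normalized, or the point mass at zero if $\widehat\nu_x=0$. Let $\nu_x$ be the same sum without hats.

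Call $x\in\operatorname{supp}\mu_X^*$ *bad* if the orthogonal projectors onto $T_x\mathcal M_X$ and $T_{\widehat x}\widehat{\mathcal M}_X$ differ by more than $c_*/2$. Near a bad point, one of the graph equations of $\widehat{\mathcal M}_X$ has gradient bounded below along $\mathcal M_X$, on a ball of constant radius. By (6), this equation holds up to $O(h^\beta)$ on $\operatorname{supp}\mu^*_X$. Covering by $O(1)$ such balls shows that the bad points have volume $O(h^\beta)$.

For the remaining $x$, and for small $r$, the projection to the coordinates $S$ is a bi-Lipschitz chart of $\mathcal M_X\cap B(x,Cr)$. This patch contains the covariate part of $G_a(I^d)$ for each $a$ in the sum. All other $\rho_a$ vanish on the fibre over $x$. By (7) and a change of variables, for almost every such $x$,
$$\nu_x=|\nu_x|\,\mu^*_{Y|x},\qquad|\nu_x|\asymp p(x),\qquad|\lambda_{x_S}^{a,S}|\lesssim p(x).$$

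Kantorovich duality gives $|\nu_x|\,W_1(\widehat\mu_{Y|x},\mu^*_{Y|x})\lesssim\|\widehat\nu_x-\nu_x\|_{\rm BL}$. Dropping the indices on the slices,
$$\begin{aligned}(p\wedge1)\,W_1(\widehat\mu_{Y|x},\mu^*_{Y|x})&\lesssim\sum_a1\wedge\frac{\|(\widehat f_a-f_a)\widehat\lambda\|_{\rm BL}+\|\widehat\lambda-\lambda\|_{\rm BL}+h^\beta|\lambda|}{1+|\lambda|}\\&\lesssim\sum_a\Big(\frac{\|(\widehat f_a-f_a)\widehat\lambda\|_{\rm BL}}{1+|\widehat\lambda|}+\mathsf d(\lambda,\widehat\lambda)+h^\beta\Big).\end{aligned}$$
The first line uses (6) and the fact that $f_a$ is Lipschitz. The second follows by considering whether $\mathsf d(\lambda,\widehat\lambda)\le1/2$.

Integrate for each pair $(a,S)$ in the variable $t=x_S$, and apply (6), (8) and Theorem 3. For $\theta=0$ the risk tends to zero. For $\theta>0$,
$$\mathcal R_n\lesssim n^{-\frac{\alpha+m\kappa}{2\alpha+d}}\log^2n+n^{-\theta/d+\iota}.$$
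Since $\mathcal R_n^{\rm bd}\le L\mathcal R_n$, this proves part 1 of Theorem 1.

**Step 4: the exponent.** If $\kappa$ equals $\alpha/(2\alpha+k)$ or $1/m$, the first term is at most $r_n\log^2n$.

Otherwise $\kappa=\theta/(m+\theta)$ is less than both $1/2$ and $1/m$. Then $\theta<m$ and $(m-1)(\theta-1)<1$, which force $\theta<2$. If $k\ge2$ or $\theta\notin(1,2)$, it follows that $\theta\le k$, and so $\kappa\ge\theta/d$. Since $\kappa\le\alpha/(2\alpha+k)$, we get $(\alpha+m\kappa)/(2\alpha+d)\ge\kappa\ge\theta/d$. This proves the upper bound of Theorem 2. ∎

## Appendix E: The Lower Bounds

Put $N=m+1$. We construct hypersurfaces in $\mathbb R^k\times\mathbb R^N$ and set all other coordinates to zero. Assumption B then holds with a flat $\mathcal M_X$.

### E.1 A family of manifolds

Let $h=2^{-j_n}$, with $nh^d$ comparable to a small constant. Define
$$\Omega=\begin{cases}h^\theta,&\theta>0,\\ j_n^{-\beta},&\theta=0,\\1,&\theta<0,\end{cases}\qquad\gamma_j=(\Omega2^{j\theta})^{1/\beta}\quad(1\le j\le j_n).$$
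In all three cases $\gamma_j\le1$, $\sum_j\gamma_j\lesssim1$ and $\Omega h^N\le h^\beta$. We shall prove that $\mathcal R_n\gtrsim\Omega$.

**A staircase.** Let $\mathsf s$ be the increasing bijection of $[0,1]$ with $\mathsf s'(t)\propto(t(1-t))^{\beta-1}$. A *ramp* is a translated and rescaled copy of its graph. For $\varsigma\in\{0,1\}^{j_n}$, let $t_\varsigma=\sum_j\varsigma_j2^{-jN}$. Build a continuous increasing function $v$ on $[0,\infty)$ from the following pieces.

- It starts with a ramp of length one from height 0 to height 1.
- For each $\varsigma$, in lexicographic order, there is a *step*. This is a ramp of length $h$ that starts at height $1+\Omega t_\varsigma$ and rises by $2^{-N}\Omega h^N$.
- Consecutive steps whose words first differ at place $j$ are joined by a ramp of length $\gamma_j2^{-j}$. There are $2^{j-1}$ such ramps. Each rises by $\Omega(2^{-jN}-\sum_{l=j+1}^{j_n+1}2^{-lN})\asymp\Omega2^{-jN}$.
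- The last step ends at some $t_*\lesssim1$, after which $v(t)=v(t_*)+(t-t_*)^\beta$.

Extend $v$ evenly to $\mathbb R$. Each ramp rises by at most its length to the power $\beta$, and the derivatives of orders $1,\dots,\lceil\beta\rceil-1$ vanish at the junctions. So the $C^\beta$ norm of $v$ on bounded intervals is bounded uniformly in $n$.

Set $W(y)=\sum_{i=1}^N2^{i-1}v(y_i)$. A product of $N$ step intervals is a cube $Q=y_Q+hI^N\subset[1,t_*]^N$, on which
$$W(y)=w_Q+\Omega h^NV\Big(\frac{y-y_Q}h\Big),\qquad V(z)=2^{-N}\sum_i2^{i-1}\mathsf s(z_i)\in(0,1).$$
The weights $2^{i-1}$ interleave the binary digits of the $N$ words. Thus $w_Q$ takes each value $2^N-1+l\,\Omega h^N$, for $0\le l<h^{-N}$, exactly once. In particular, the intervals $w_Q+\Omega h^NI$ are disjoint.

**Perturbations.** Fix a nonzero smooth $\psi\ge0$ with compact support in $I^N$. Take it so small that, for $s\in[0,1]$, the function $V+s\psi$ has the same range as $V$ and no critical point in $I^N$.

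Choose $\asymp h^{1-k}$ disjoint caps $\mathcal C$ of radius $h$ in the unit sphere of $\mathbb R^k$. For $k=1$, these are the two points $\pm1$. Let $\psi_{\mathcal C}$ be a $[0,1]$-valued bump at scale $h$, supported in $\mathcal C$ and equal to one on the concentric cap $\mathcal C'$ of half the radius. For bits $\omega=(\omega_{\mathcal C,Q})$, put
$$W_\omega(e,y)=W(y)+\Omega h^N\sum_{\mathcal C,Q}\omega_{\mathcal C,Q}\,\psi_{\mathcal C}(e)\,\psi\Big(\frac{y-y_Q}h\Big),$$
$$F_\omega(x,y)=|x|^2+W_\omega(x/|x|,y)-R_0,\qquad R_0=2^{N+2}.$$

Let $\mathcal M_\omega=\{F_\omega=0\}$. Where the perturbation is active on this set, $W_\omega\le2^N$, so $|x|\ge3$. Hence $F_\omega$ has bounded $C^\beta$ norm on a neighbourhood of constant width.

On $\mathcal M_\omega$, either $|x|\ge1$ or some $|y_i|\ge t_*+1$. In both cases $|\nabla F_\omega|\gtrsim1$. So the law $\mu_\omega$ with density proportional to $1/|\nabla F_\omega|$ on $\mathcal M_\omega$ belongs to $\mathcal P$ for large $L$.

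In the coordinates $e=x/|x|$ and $y$, the law $\mu_\omega$ has density proportional to $(R_0-W_\omega)^{(k-2)/2}$ on $\{W_\omega<R_0\}$, with a normalizing constant of order one. This has two consequences.

1. Changing one bit changes the unnormalized density only on $\mathcal C\times Q$. So $\mu_\omega$ changes by $O(h^{k-1+N})=O(h^d)$ in total variation, and the law of the sample changes by at most $1/2$.
2. The conditional law at $x$ is the normalized slice of Lebesgue measure on $\mathbb R^N$ by $W_\omega(e,\cdot)$, at the level $w=R_0-|x|^2$. The density $p(x)$ is comparable to the mass of this slice.

### E.2 Separation of the conditional means

Let $\tau_s$ be the density of $(V+s\psi)(U)$, for $U$ uniform on $I^N$. The means of $\tau_0$ and $\tau_1$ differ, and $\tau_0>0$ on their common range. So there is a set $E\subset I$ of positive measure on which
$$|\tau_1-\tau_0|\ge c,\qquad\tau_0\ge c,\qquad\tau_0+\tau_1\le C.$$

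Let $\pi(w)$ be the mass of the unperturbed slice, so that $\int_0^{R_0}\pi\lesssim1$. Define
$$E_Q=\{w\in w_Q+\Omega h^NE:\ \pi(w)\le C'/\Omega\}.$$
For large $C'$, Markov's inequality gives $\sum_Q|E_Q|\ge\Omega|E|/2$. The sets
$$B_{\mathcal C,Q}=\{x:\ x/|x|\in\mathcal C',\ R_0-|x|^2\in E_Q\}$$
are therefore disjoint, with total volume $\gtrsim\Omega$.

Take $x\in B_{\mathcal C,Q}$, with level $w=w_Q+\Omega h^Nt$. The conditional law at $x$ depends only on the bit $s=\omega_{\mathcal C,Q}$, and the cube $Q$ contributes mass $\tau_s(t)/\Omega$ to the slice.

If $s=0$, the slice is symmetric in $y_1$, so $\mathbb E[Y_1\mid X=x]=0$. If $s=1$, then, since $y_{Q,1}\ge1$,
$$\big|\mathbb E[Y_1\mid X=x]\big|=\frac{|y_{Q,1}(\tau_1(t)-\tau_0(t))+O(h)|}{\Omega\pi(w)+\tau_1(t)-\tau_0(t)}\gtrsim1 .$$
In both cases, the unperturbed mirror image of $Q$ ensures that $p(x)\gtrsim1/\Omega\ge1$.

Assouad's lemma [18] now gives a risk of at least $c\sum|B_{\mathcal C,Q}|\gtrsim\Omega$ for the conditional mean, and hence for $W_1$. This proves the lower bounds on $\mathcal R_n$ in Theorem 1 and the term $n^{-\theta/d}$ in Theorem 2. With the untruncated weight $p$, the same argument gives a constant lower bound for every $\beta$.

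For the sharpness of Theorem 3, let $\theta>0$. Compare the map $(u,y)\mapsto(u,W(y))$ on $I^{k-1}\times(0,t_*)^N$, rescaled to the unit cube, with the map obtained by adding the bump $\Omega h^N\psi((y-y_Q)/h)$ in every $Q$. They differ by $O(h^\beta)$. At levels in $\bigcup_QE_Q$, their slice masses are $O(1/\Omega)$ and differ by at least $c/\Omega$. Hence $\int\mathsf d\gtrsim h^\theta$.

### E.3 The covariate density is bounded below the threshold

Let $\beta<N$, so that $\Omega=1$. The differences $\tau_s-\tau_0$ are uniformly bounded, because $V+s\psi$ has no critical point on the support of $\psi$. Only one perturbed cube affects each level. It therefore suffices to bound $\pi$ on $[0,R_0]$.

Let $D_l$ be the law of $\sum_{j\le l}\varsigma_j2^{-jN}$ for independent fair bits, and let $U_l$ be the uniform law on $[0,2^{-lN}]$. Consider the image under $v$ of Lebesgue measure on $\{t\ge0:v(t)\le R_0\}$.

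The ramps at place $j$ contribute $(\gamma_j/2)\,D_{j-1}*\vartheta_j$. Here $\vartheta_j$ is a translate of the law of $\mathsf s(U)$, with $U$ uniform on $I$, scaled by a factor $\asymp2^{-jN}$. The density of $\mathsf s(U)$ is $O((t(1-t))^{1/\beta-1})$. Hence
$$\vartheta_j\lesssim\sum_{l\ge j}2^{-(l-j)N/\beta}\,\big(\text{a sum of }O(1)\text{ translates of }U_l\big).$$
The steps obey the same bound with $j=j_n+1$, and the first and last pieces obey it with $j=1$, each with weight $O(1)$.

Moreover, $D_{j-1}\le2^{l-j+1}D_l$ as measures. Since $N/\beta>1$ and $\sum\gamma_j\lesssim1$, the image measure is dominated by a mixture of translates of the laws $D_l*U_l$, with total weight $O(1)$.

It remains to bound the density of $\sum_i2^{i-1}Z_i$, for independent $Z_i\sim D_{l_i}*U_{l_i}$. Let $l=\min_il_i$. The first $l$ digits of all the $Z_i$ contribute a variable that is uniform on $2^{-lN}\{0,\dots,2^{lN}-1\}$. A minimizing index contributes an independent uniform variable on an interval whose length is an integer multiple of $2^{-lN}$. Their sum has density at most one, and adding the remaining independent terms preserves this bound.

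Thus $\pi\lesssim1$, and every $\mu_\omega$ has a covariate density bounded by $L$. This gives $\mathcal R_n^{\rm bd}\gtrsim1$ and completes the proof of Theorem 1. ∎

### E.4 The two classical terms

This argument is standard; compare [17]. Fix a smooth compact hypersurface without boundary that is a product over $[0,1]^k$ and contains the flat face $[0,1]^k\times[0,1]^m\times\{0\}$. Perturb its uniform density on this face by
$$c\,b^\alpha\sum_{i,j}\omega_{ij}\,\psi_1\Big(\frac{x-x_i}b\Big)\psi_2\Big(\frac{y'-y_j}\delta\Big),\qquad\omega_{ij}\in\{0,1\}.$$
Here $y'$ denotes the first $m$ response coordinates, and $x_i$ and $y_j$ run over grids of mesh $b$ and $\delta\in\{1,b\}$. The functions $\psi_1,\psi_2$ are nonzero smooth bumps in unit cubes, with $\int\psi_2=0$.

These laws lie in $\mathcal P$ and share a covariate density that is constant on $[0,1]^k$. If $nb^{2\alpha+k}\delta^m\asymp1$, neighbouring sample laws have Kullback–Leibler divergence $O(c^2)$.

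On the $i$th covariate cell, use the Lipschitz test function $\delta\sum_j(\omega_{ij}-\omega'_{ij})\psi_2((y'-y_j)/\delta)$. It shows that the integrated $W_1$ distance between two hypotheses is at least a constant times $\delta b^\alpha$ times the fraction of differing bits. Assouad's lemma gives $\mathcal R_n\gtrsim\delta b^\alpha$. The choices $\delta=1$ and $\delta=b$ yield the two terms of $r_n$, which completes the proof of Theorem 2. ∎

## References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.

[2] N. Ackerman, C. Freer and D. Roy. On computability and disintegration. *Math. Structures Comput. Sci.* 27, 2017.

[3] S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117, 1993.

[4] G. Binyamini and D. Novikov. The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.* 7, 2021.

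[5] G. Binyamini and D. Novikov. Complex cellular structures. *Ann. of Math.* 190, 2019.

[6] V. Bogachev, E. Kosov and G. Zelenov. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality. *Trans. Amer. Math. Soc.* 370, 2018.

[7] V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields* 183, 2022.

[8] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.

[9] H. Fu, Z. Yang, M. Wang and M. Chen. Unveil conditional diffusion models with classifier-free guidance: a sharp statistical theory. arXiv preprint, 2024.

[10] M. Gaur, P. Trivedi, S. Kunapuli, A. S. Bedi and V. Aggarwal. Finite-time online sample complexity for conditional diffusion models. arXiv:2611.01562, 2026.

[11] K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 2006.

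[12] M. Li, M. Neykov and S. Balakrishnan. Minimax optimal conditional density estimation under total variation smoothness. *Electron. J. Stat.* 16, 2022.

[13] S. Park, K.-S. Moon and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

[14] B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems* 36, 2020.

[15] R. Tang, L. Lin and Y. Yang. Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv preprint, 2024.

[16] R. Tang and Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.* 51, 2023.

[17] R. Tang and Y. Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

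[19] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[20] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

[21] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Math. 1834, Springer, 2004.
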